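\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\knn}{\bar{k}_{nn}}

\title{\textbf{Degrees in Latent Variable Network Models:\\
a Short Proof and a Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short counting proof of the degree formulas for Latent Variable
Models that make up the main theorem of Rastelli, Friel and Raftery (2015).
The argument fixes one node and examines two others, and it applies to every
network size, latent distribution and connection function. Seven of the eight
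formulas are proved as stated. The eighth, for the average degree of the
neighbours of a node of degree $k$, is false as stated. We prove it for the
quantity that it does describe, and obtain the exact formula for the intended
quantity from the same count. We also determine when the two quantities agree.
\end{abstract}

\section{Introduction}

Many statistical models for networks explain the ties between actors through
unobserved attributes of the actors themselves. Stochastic Blockmodels (Nowicki
and Snijders 2001), Latent Position Models (Hoff et al.\ 2002) and hidden
variable models (Bogu\~n\'a and Pastor-Satorras 2003) are all of this kind. Two
basic questions about such a model are how the degrees are distributed, and how
the degrees of adjacent nodes are related.

Rastelli, Friel and Raftery (2015), hereafter RFR, address both questions in
their Theorem~1, which consists of eight formulas labelled
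\textbf{D1}--\textbf{D8}. Their proof follows the approach of Newman et al.\
(2001). It integrates over all $n$ latent variables, constructs four
Probability Generating Functions (PGFs), one of them through the excess degree
distribution, and differentiates them.

For the degree of a single node a shorter route is known: given the latent
variable of that node, the degree is binomial. Olhede and Wolfe (2012) argue in
this way for multiplicative models, and the observation is standard for general
ones. This settles \textbf{D1}--\textbf{D6}, and we claim no novelty for that
part. The degrees of neighbours have mostly been studied asymptotically and for
particular families, such as random intersection graphs (Bloznelis et al.\
2012), locally tree-like graphs (Hui and Wang 2026) and spatial graphs
(Antonioni and Tomassini 2012; Kaufmann et al.\ 2025; Papamichalis and Ruane
2025; P\u{a}tularu and van der Hoorn 2026).

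Here the whole theorem is reduced to one independence property and linearity of
expectation. No calculus of PGFs, excess degree distribution or limit theorem
is needed, and no earlier result is used.

The count also shows that \textbf{D8} cannot be proved in the form given by
RFR, since it fails already for networks with three nodes. Its right-hand side
is the average of \textbf{D7} over the nodes of degree $k$, and in general this
is not the average degree of their neighbours. We prove exact formulas for both
quantities, under the original assumptions.

Section~\ref{sec:models} fixes the notation. Section~\ref{sec:results} states
the theorem and relates it to earlier work. Section~\ref{sec:realised} gives
the counterexample and measures the error in the original formula, and
Section~\ref{sec:conclusions} sums up. The proof of the theorem is
Appendix~\ref{app:theorem}, which does not depend on
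Section~\ref{sec:realised}.

\section{Latent Variable Network Models}\label{sec:models}
\subsection{Notation and model assumptions}

A Latent Variable Model (LVM) is specified by three assumptions, numbered as in
RFR.

\paragraph{A1.} The network is a random undirected graph without self-edges on
the nodes $1,\dots,n$, where $n\geq2$. The indicator of the edge between $i$
and $j$ is $Y_{ij}=Y_{ji}$.

\paragraph{A2.} The nodes carry independent latent variables $Z_1,\dots,Z_n$,
with a common law $p$ on a measurable space $\mathcal{Z}$.

\paragraph{A3.} Given the latent variables, the $Y_{ij}$ with $i<j$ are
independent, and $Y_{ij}=1$ with probability $r(Z_i,Z_j)$. The function
$r:\mathcal{Z}^2\to[0,1]$ is measurable and, edges being undirected, symmetric.

\medskip
The Gaussian Latent Position Model (Gaussian LPM) of RFR is the case in which
$p$ is the normal law on $\mathbb{R}^d$ with mean zero and covariance
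$\gamma\mathbb{I}_d$, and $r(u,v)=\tau\exp\{-\|u-v\|^2/(2\varphi)\}$. We take
$\gamma,\varphi>0$ and $0<\tau\leq1$.

\section{Theoretical results}\label{sec:results}
\subsection{Properties of the degrees}

Let $D_i=\sum_{j\neq i}Y_{ij}$ be the degree of node $i$. The law of the model
is invariant under relabelling, so node $1$ can stand for a randomly chosen
node and, given $Y_{12}=1$, node $2$ for one of its neighbours. We write
$\PP_z$ and $\E_z$ for probability and expectation given $Z_1=z$. The
quantities of interest are these:
\begin{itemize}
\item \textbf{D1:} the connection probability $\theta(z)=\PP_z(Y_{12}=1)$.
\item \textbf{D2:} the PGF $G(x)=\E[x^{D_1}]$.
\item \textbf{D3:} the factorial moments
$G^{(m)}(1)=\E[D_1(D_1-1)\cdots(D_1-m+1)]$, for $0\leq m\leq n-1$.
\item \textbf{D4:} the average degree $\bar{k}=\E[D_1]$.
\item \textbf{D5:} the probabilities $p_k=\PP(D_1=k)$, for $0\leq k\leq n-1$.
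\item \textbf{D6:} the conditional average degree $\bar{k}(z)=\E_z[D_1]$.
\item \textbf{D7:} $\knn(z)=\E_z[D_2\mid Y_{12}=1]$, defined when
$\theta(z)>0$.
\item \textbf{D8:} $\knn(k)=\E[D_2\mid Y_{12}=1,D_1=k]$, defined when $k\geq1$
and $p_k>0$.
\end{itemize}
The last two are the means of the conditional distributions used in
Appendix~A.1 of RFR. As there, the argument of $\knn$, a latent value or a
degree, tells them apart. Put
\begin{align*}
b_k(z)&=\binom{n-1}{k}\theta(z)^k[1-\theta(z)]^{n-1-k},\\
w(z)&=\int r(z,u)\,\theta(u)\,dp(u),\qquad
t(z)=\iint r(z,u)\,r(u,v)\,r(v,z)\,dp(u)\,dp(v),\\
c_1(z)&=\frac{t(z)}{\theta(z)^2},\qquad
c_0(z)=\frac{w(z)-t(z)}{\theta(z)[1-\theta(z)]},
\end{align*}
where $c_1$ or $c_0$ is set to $0$ if its denominator vanishes. The proof shows
that $c_1(z)$ is the probability of an edge between two neighbours of a node at
$z$, and $c_0(z)$ that of an edge between a neighbour and a non-neighbour.

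\begin{theorem}\label{thm:main}
Every model satisfying \textbf{A1}--\textbf{A3} has the following properties:
\begin{align}
&\textbf{D1: }\ \theta(z)=\int r(z,u)\,dp(u)\\
&\textbf{D2: }\ G(x)=\int[x\theta(z)+1-\theta(z)]^{n-1}\,dp(z)\\
&\textbf{D3: }\ G^{(m)}(1)=\frac{(n-1)!}{(n-1-m)!}\int\theta(z)^m\,dp(z)\\
&\textbf{D4: }\ \bar{k}=(n-1)\int\theta(z)\,dp(z)\\
&\textbf{D5: }\ p_k=\int b_k(z)\,dp(z)\\
&\textbf{D6: }\ \bar{k}(z)=(n-1)\,\theta(z)\\
&\textbf{D7: }\ \knn(z)=1+(n-2)\,\frac{w(z)}{\theta(z)}\\
&\textbf{D8a: }\ \E\bigl[\knn(Z_1)\bigm|D_1=k\bigr]
   =\frac{1}{p_k}\int b_k(z)\,\knn(z)\,dp(z)\label{eq:D8a}\\
&\textbf{D8b: }\ \knn(k)=\frac{1}{p_k}\int b_k(z)
   \bigl[1+(k-1)c_1(z)+(n-1-k)c_0(z)\bigr]\,dp(z).\label{eq:D8b}
\end{align}
\end{theorem}
See Appendix~\ref{app:theorem} for the proof.

\begin{remark}
Formulas \textbf{D1}--\textbf{D7} are Equations (3.1)--(3.7) of RFR. Their
Equation (3.8) asserts that $\knn(k)$ equals the right-hand side of
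\eqref{eq:D8a}. It is modelled on Equation (28) of Bogu\~n\'a and
Pastor-Satorras (2003), whose derivation treats the degree of a neighbour as
independent of $D_1$ once $Z_1$ is known. That is correct in a locally
tree-like limit (Hui and Wang 2026, Section~3.1), but it does not follow from
\textbf{A1}--\textbf{A3}.
\end{remark}

\begin{remark}
The binomial step of our proof is the one in Proposition~2.2 of Olhede and
Wolfe (2012), and $c_1$ is the local clustering coefficient of Bogu\~n\'a and
Pastor-Satorras (2003, Equation~30). The idea of counting shared and unshared
neighbours separately appears, for random geometric graphs, in the mean-field
calculation of Antonioni and Tomassini (2012) and in Proposition~5.1 of
Kaufmann et al.\ (2025). Papamichalis and Ruane (2025) use it for a sparse
limit of spatial models. What is added here is that this count needs neither
geometry nor a limit, and is exact for all LVMs.
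\end{remark}

\begin{remark}
If $\theta\in(0,1)$ and $c_1$ do not depend on $z$, then $w=\theta^2$ and
\eqref{eq:D8b} becomes
\[
\knn(k)=1+(k-1)c_1+(n-1-k)\,\frac{\theta(1-c_1)}{1-\theta}.
\]
As $n\to\infty$ with $n\theta\to\lambda$ and $k$, $c_1$ fixed, this tends to
$1+(k-1)c_1+\lambda(1-c_1)$. P\u{a}tularu and van der Hoorn (2026,
Proposition~3.6) obtain the same expression, through local convergence, as the
limit in probability of the corresponding empirical average in random geometric
graphs.
\end{remark}

\section{Properties of realised networks}\label{sec:realised}
\subsection{A counterexample to the original formula}

Take two equally likely latent values, and let $r(u,v)$ be $1$ if $u=v$ and $0$
otherwise. Every realised network is a disjoint union of cliques. Adjacent
nodes therefore have equal degrees, and $\knn(k)=k$ for $k=1,\dots,n-1$. On the
other hand $\theta=1/2$ and $w=1/4$, so $\knn(z)=n/2$, and the right-hand side
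of \eqref{eq:D8a} is $n/2$ for every $k$. Hence Equation (3.8) of RFR fails for
every $n\geq3$. In this example $c_1=1$ and $c_0=0$, and \eqref{eq:D8b} returns
the true value $k$.

The faulty step is the second line of the calculation for \textbf{D8} in
Appendix~A.1 of RFR, where the condition on the degree of the node is dropped
after conditioning on its latent variable. The degree still carries information
about the latent variables of the other nodes, and these also affect the degree
of the neighbour.

\subsection{Degree correlations}

For $k\geq1$, let $\varepsilon_k$ be the error of the original formula, that
is, $\knn(k)$ minus the right-hand side of \eqref{eq:D8a}, with
$\varepsilon_k=0$ if $p_k=0$. Let
\[
S=\int\theta^2\,dp,\qquad T=\int t\,dp,\qquad Q=\int\theta w\,dp
\]
be the probabilities of a given $2$-step path, a given triangle and a given
$3$-step path.

\begin{proposition}\label{prop:error}
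Assume \textbf{A1}--\textbf{A3} and $n\geq3$. Then
$\varepsilon_1=\dots=\varepsilon_{n-1}=0$ if and only if
\begin{equation}\label{eq:criterion}
\int\theta^m\,(t-\theta w)\,dp=0\qquad\text{for }m=0,\dots,n-3.
\end{equation}
If $S>0$, the average error with weights $k(k-1)p_k$ is
\begin{equation}\label{eq:meanerror}
\bar{\varepsilon}:=\frac{\sum_k k(k-1)p_k\,\varepsilon_k}{\sum_k k(k-1)p_k}
=\frac{T-Q}{S}.
\end{equation}
\end{proposition}
This is proved in Appendix~\ref{app:error}. The ratio $T/S$ is the global
clustering coefficient, so the error can persist in large sparse networks that
remain clustered. The Gaussian LPM is an example.

\begin{corollary}\label{cor:gaussian}
For every Gaussian LPM with $n\geq3$:
\begin{itemize}
\item $\bar{\varepsilon}>0$, so the original formula fails for some $k$;
\item $\bar{\varepsilon}\to\tau3^{-d/2}$ as $n\to\infty$ with $\tau$, $d$ and
$\bar{k}$ fixed;
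\item $\operatorname{Cov}(D_1,D_2\mid Y_{12}=1)>0$.
\end{itemize}
\end{corollary}
The calculation is in Appendix~\ref{app:gaussian}.

\begin{remark}
In their Section~4.2, RFR infer assortative mixing from a plot of the
right-hand side of \eqref{eq:D8a}. The last statement of the corollary confirms
this conclusion in the sense of positive correlation. We make no claim about
the monotonicity of $\knn(k)$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

Once the latent variable of a node is fixed, its edges are independent trials,
and an edge between two other nodes is tied to only two of those trials. This
fact and linearity of expectation give \textbf{D1}--\textbf{D7} in full
generality, together with the correct form of \textbf{D8}. The original
\textbf{D8} is valid for all degrees exactly under condition
\eqref{eq:criterion}. Like the original, the corrected formula involves a
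number of integrals that does not grow with the size of the network.

\appendix
\section{Appendix: proofs}
\subsection{Theorem \ref{thm:main}}\label{app:theorem}

Realise the model in the usual way, as
$Y_{ij}=\mathbf{1}\{U_{ij}\leq r(Z_i,Z_j)\}$ for $i<j$, where the $U_{ij}$ are
uniform on $[0,1]$ and all the $U$'s and $Z$'s are independent. Then $\PP_z$ is
obtained by replacing $Z_1$ with the constant $z$, and
$\PP=\int\PP_z\,dp(z)$. Under $\PP_z$, each $Y_{1j}$ is the same function of
its own pair $(Z_j,U_{1j})$, while $Y_{2l}$ is a function of
$(Z_2,Z_l,U_{2l})$. Functions of disjoint sets of independent variables are
independent, so:
\begin{quote}
$(\ast)$ Under $\PP_z$, the variables $Y_{12},\dots,Y_{1n}$ are independent and
identically distributed, and for each $l\geq3$ the triple
$(Y_{12},Y_{1l},Y_{2l})$ is independent of $(Y_{1j})_{j\neq1,2,l}$.
\end{quote}

\paragraph{D1--D6.} Averaging $r(z,Z_2)$ over $Z_2$ gives \textbf{D1}. By
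$(\ast)$, $D_1$ is binomial with parameters $n-1$ and $\theta=\theta(z)$ under
$\PP_z$. Its mean is $(n-1)\theta$, which is \textbf{D6}. Its PGF is
$(x\theta+1-\theta)^{n-1}$, its $m$-th factorial moment is
$(n-1)\cdots(n-m)\theta^m$, and its probabilities are $b_k(z)$. Integrating
these four expressions over $z$ gives \textbf{D2}--\textbf{D5}.

\paragraph{D7.} For $l\geq3$, averaging over $Z_2$ and $Z_l$ gives
\begin{equation}\label{eq:three}
\PP_z(Y_{12}=Y_{2l}=1)=w(z),\qquad \PP_z(Y_{12}=Y_{2l}=Y_{1l}=1)=t(z).
\end{equation}
Given $Y_{12}=1$ we have $D_2=1+\sum_{l\geq3}Y_{2l}$, and each of the $n-2$
summands has conditional mean $w(z)/\theta(z)$. This is \textbf{D7}.

\paragraph{D8.} Under $\PP_z$, condition the same sum on the whole set $N$ of
neighbours of node $1$, taking any value of positive probability with $2\in N$
and $|N|=k$. By $(\ast)$, only $Y_{12}$ and $Y_{1l}$ matter for the conditional
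mean of $Y_{2l}$. By \eqref{eq:three}, this mean is $t/\theta^2=c_1$ for the
$k-1$ indices $l\geq3$ in $N$, and $(w-t)/[\theta(1-\theta)]=c_0$ for the
$n-1-k$ indices $l\geq3$ outside $N$. The total is the same for all such $N$,
so
\begin{equation}\label{eq:count}
\E_z[D_2\mid Y_{12}=1,D_1=k]=1+(k-1)c_1(z)+(n-1-k)c_0(z)
\end{equation}
whenever $b_k(z)>0$. Finally, $\PP_z(D_1=k)=b_k(z)$ and
$\PP_z(Y_{12}=1,D_1=k)=\frac{k}{n-1}b_k(z)$. By Bayes' rule, given either of
these two events, $Z_1$ has law $b_k(z)\,dp(z)/p_k$. Averaging $\knn(z)$ under
this law gives \textbf{D8a}, and averaging \eqref{eq:count} gives
\textbf{D8b}.\qed

\subsection{Proof of Proposition \ref{prop:error}}\label{app:error}

The definitions of $c_1$ and $c_0$ give
\begin{equation}\label{eq:ids}
w=\theta\,[\theta c_1+(1-\theta)c_0],\qquad
t-\theta w=\theta^2(1-\theta)(c_1-c_0).
\end{equation}
These also hold where $\theta=0$, since there $t=w=0$, and where $\theta=1$,
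since there $t=w$. Subtracting \eqref{eq:D8a} from \eqref{eq:D8b}, and using
\textbf{D7} and the first identity, we get
\[
p_k\varepsilon_k=\int b_k\,[k-1-(n-2)\theta]\,(c_1-c_0)\,dp,
\]
both sides being zero if $p_k=0$. For fixed $z$, let $B$ be binomial with
parameters $n-2$ and $\theta$, and put $g=1+(x-1)\theta$. Then
$kb_k=(n-1)\theta\,\PP(B=k-1)$ and
\[
\E\bigl[x^B(B-\E B)\bigr]=(n-2)\theta\,(xg^{n-3}-g^{n-2})
=(n-2)\theta(1-\theta)(x-1)g^{n-3}.
\]
With the second identity in \eqref{eq:ids}, this yields
\[
\sum_{k=1}^{n-1}kp_k\varepsilon_k\,x^{k-1}
=(n-1)(n-2)(x-1)\int(t-\theta w)\,[1+(x-1)\theta]^{n-3}\,dp.
\]
The left-hand side is the zero polynomial exactly when all the $\varepsilon_k$
vanish. Expanding in powers of $x-1$, the right-hand side is the zero
polynomial exactly when \eqref{eq:criterion} holds. The derivative at $x=1$
gives $\sum_k k(k-1)p_k\varepsilon_k=(n-1)(n-2)(T-Q)$, while \textbf{D3} gives
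$\sum_k k(k-1)p_k=(n-1)(n-2)S$. Their ratio is \eqref{eq:meanerror}.\qed

\subsection{Proof of Corollary \ref{cor:gaussian}}\label{app:gaussian}

Put $a=\gamma/\varphi$, and consider a fixed graph with $e$ edges and Laplacian
matrix $L$. If $X$ collects one coordinate of the latent positions of its
nodes, the Gaussian integral gives
$\E\exp\{-X^{\top}LX/(2\varphi)\}=\det(\mathbb{I}+aL)^{-1/2}$. The $d$
coordinates are independent, so all $e$ edges are present with probability
$\tau^e\det(\mathbb{I}+aL)^{-d/2}$.

The nonzero eigenvalues of $L$ are $2$ for an edge, $1,3$ for a $2$-step path,
$3,3$ for a triangle, and $2,2\pm\sqrt2$ for a $3$-step path. Writing
$\rho=\PP(Y_{12}=1)$, we obtain
\begin{align*}
\rho&=\tau(1+2a)^{-d/2}, & S&=\tau^2(1+4a+3a^2)^{-d/2},\\
T&=\tau^3(1+3a)^{-d}, & Q&=\tau^3\bigl[(1+2a)(1+4a+2a^2)\bigr]^{-d/2}.
\end{align*}
Since $(1+2a)(1+4a+2a^2)=(1+3a)^2+a^2+4a^3$, we have $T>Q$, and
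\eqref{eq:meanerror} gives the first statement. If $\bar{k}=(n-1)\rho$ is fixed
and $n\to\infty$, then $a\to\infty$. Hence $T/S\to\tau3^{-d/2}$ and $Q/S\to0$,
which gives the second.

For the third, we use the known expression of the covariance through subgraph
probabilities (compare Idowu 2025). Given $Y_{12}=1$, both $D_1-1$ and $D_2-1$
have mean $(n-2)S/\rho$, and their product $\sum_{j,l\geq3}Y_{1j}Y_{2l}$ has
mean $(n-2)[T+(n-3)Q]/\rho$. Therefore
\[
\operatorname{Cov}(D_1,D_2\mid Y_{12}=1)
=(n-2)\frac{T-Q}{\rho}+(n-2)^2\,\frac{\rho Q-S^2}{\rho^2}.
\]
The first term is positive. So is the second, because
$(1+2a)^2(1+4a+2a^2)=(1+4a+3a^2)^2-a^4$.\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}
\setlength{\itemsep}{0pt}}
\item Antonioni, A., and M. Tomassini. 2012. ``Degree correlations in random
geometric graphs.'' arXiv:1207.2573.
\item Bloznelis, M., J. Jaworski, and V. Kurauskas. 2012. ``Assortativity and
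clustering of sparse random intersection graphs.'' arXiv:1209.4675.
\item Bogu\~n\'a, M., and R. Pastor-Satorras. 2003. ``Class of correlated
random networks with hidden variables.'' \emph{Physical Review E} 68: 036112.
Equation numbers refer to arXiv:cond-mat/0306072.
\item Hoff, P. D., A. E. Raftery, and M. S. Handcock. 2002. ``Latent space
approaches to social network analysis.'' \emph{Journal of the American
Statistical Association} 97: 1090--1098.
\item Hui, Q., and T. Wang. 2026. ``Hub neighbor-degree diagnostics for sparse
random graphs.'' arXiv:2607.26624.
\item Idowu, V. 2025. ``Generating networks to target assortativity via
Archimedean copula graphons.'' arXiv:2503.03061.
\item Kaufmann, M., U. Schaller, T. Bl\"asius, and J. Lengler. 2025.
``Assortativity in geometric and scale-free networks.'' arXiv:2508.04608.
\item Newman, M. E. J., S. H. Strogatz, and D. J. Watts. 2001. ``Random graphs
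with arbitrary degree distributions and their applications.'' \emph{Physical
Review E} 64: 026118.
\item Nowicki, K., and T. A. B. Snijders. 2001. ``Estimation and prediction for
stochastic blockstructures.'' \emph{Journal of the American Statistical
Association} 96: 1077--1087.
\item Olhede, S. C., and P. J. Wolfe. 2012. ``Degree-based network models.''
arXiv:1211.6537.
\item Papamichalis, M., and R. Ruane. 2025. ``Decomposing degree assortativity
in sparse spatial networks.'' arXiv:2512.20019.
\item P\u{a}tularu, A.-E., and P. van der Hoorn. 2026. ``Limiting behavior of
degree-degree metrics under local convergence in probability.''
arXiv:2602.17289.
\item Rastelli, R., N. Friel, and A. E. Raftery. 2015. ``Properties of latent
variable network models.'' arXiv:1506.07806. All statements about this work
refer to the text of June 2015.
\end{list}

\end{document}
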